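# Sharp Contamination Bias of Robust Semi-Constrained Optimal Transport in Regular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobs, Patel, Bhattacharya and Pati (2026) fit simulators by minimizing a Kullback-Leibler relaxation of Optimal Transport. Under a fraction $\epsilon$ of outliers and a Wasserstein perturbation of size $\rho$, their robustness lemma yields a bias of order $\rho+\sqrt\epsilon$. We determine how far this can be improved, at the population level and for small $\epsilon$ and $\rho$. Consider models that are Lipschitz in Wasserstein-$p$ distance and linearly identifiable in bounded Lipschitz distance. For a fixed tuning parameter $\lambda$, the worst-case bias over this class has order $\rho+\epsilon^{1-1/p}$ for $2\le p<\infty$, and $\rho+\epsilon\sqrt{\log(1/\epsilon)}$ for $p=\infty$. The constants do not depend on the dimension, and we also find the exact order in $\lambda$. For a normal mean with $\rho=0$, the maximum bias is $(1+o(1))\epsilon\sqrt{2\log(1/\epsilon)}$. When the covariance is also fitted, the maximum Wasserstein bias at the standard normal has order $\epsilon\log(1/\epsilon)$. Each normal lower bound comes from one distribution that works for all $\lambda$ at once.

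## 1 Introduction

Suppose a simulator defines a model $\{P_\theta:\theta\in\Theta\}\subset\mathcal P_2(\mathbb R^m)$, and the data follow a distribution $P$ that is only close to some $P_{\theta^*}$. Jacobs et al. (2026) describe closeness by the Geometric+Huber (G+H) neighborhood
$$\mathcal C(\mu;\epsilon,\rho)=\{(1-\epsilon)H+\epsilon F:\ W_2(H,\mu)\le\rho,\ F\in\mathcal P_2(\mathbb R^m)\}.$$
We assume $0<\epsilon\le1/2$ throughout. Their method for Simulation Based Inference (SBI) targets the following parameter.

**Definition 1.1 ($\lambda$-RSW parameter).** For $\lambda>0$, the Robust Semi-constrained Wasserstein divergence is
$$\ell_\lambda(P,\nu)=\inf_{Q\ll P}\Big[\tfrac1\lambda\mathrm{KL}(Q,P)+W_2^2(Q,\nu)\Big].$$
We write $\theta_{\lambda,\eta}$ for any parameter that minimizes $\ell_\lambda(P,P_\theta)$ to within $\eta\ge0$, and $\theta_\lambda$ for any exact minimizer. The *bias* is $|\theta_\lambda-\theta^*|$.

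The bias remains however much data or simulation is available. The existing guarantee, Lemma 2.4 of Jacobs et al., rests on the observation that $P\in\mathcal C(\mu;\epsilon,\rho)$ implies
$$\lambda\ell_\lambda(P,\mu)\le-\log(1-\epsilon)+\lambda\rho^2\le2\epsilon+\lambda\rho^2.\tag{1}$$
Since $\ell_\lambda$ behaves like a squared distance, this gives a bias of order $\rho+\sqrt\epsilon$. We ask whether the square root belongs to the method or to its analysis.

**Regular models.** The answer depends on how the simulator moves mass as $\theta$ changes. Define the bounded Lipschitz distances
$$d_\lambda(\mu,\nu)=\sup\Big\{\int h\,d(\mu-\nu):\ 0\le h\le1,\ \mathrm{Lip}(h)\le\sqrt\lambda\Big\},\qquad d=d_1.$$
Note that $d_\lambda\ge\min(1,\sqrt\lambda)\,d$. We allow $\Theta$ to be any metric space, with distance written $|\theta-\theta'|$.

**Definition 1.2 ($p$-regular model).** Let $2\le p\le\infty$, $L>0$ and $K\ge1$. The model is $p$-regular at $\theta^*$ if

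- **(R1)** $W_p(P_\theta,P_{\theta^*})\le L|\theta-\theta^*|$ whenever $|\theta-\theta^*|\le1$;
- **(R2)** $K\,d(P_\theta,P_{\theta^*})\ge\min(|\theta-\theta^*|,1)$ for all $\theta$.

If $P_\theta$ is the law of $G(\theta,Z)$ and $|G(\theta,Z)-G(\theta^*,Z)|\le M(Z)|\theta-\theta^*|$, then (R1) holds with $L=\|M(Z)\|_p$. Condition (R2) is quantitative identifiability. Neither condition requires a density.

We will use the rates
$$\omega_p(\epsilon)=\sqrt p\,\epsilon^{1-1/p}\quad(p<\infty),\qquad \omega_\infty(\epsilon)=\epsilon\sqrt{\log(1/\epsilon)}.$$
The letter $C$ denotes absolute constants, and $\asymp$ denotes equality up to absolute constants.

**Our contributions.**

1. In Section 2, we prove an inequality for differences of $\ell_\lambda$ between arbitrary distributions. For $p$-regular models with $p>2$ and small contamination, it improves $\sqrt\epsilon$ to $\omega_p(\epsilon)$. Location families of every shape are $\infty$-regular.
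2. In Section 3, we construct models that attain these bounds. For small $\epsilon$ and $\rho$, this gives the worst-case bias over regular models up to absolute constants, jointly in $\epsilon,\rho,\lambda$ and $p$. For $p=2$, the bound implied by (1) cannot be improved.
3. In Section 4, we find the exact leading constant for a normal mean under Huber contamination, and the exact order at the standard normal when the covariance is also fitted. No choice of $\lambda$ removes the logarithms, even a choice made with knowledge of $P$ and $\theta^*$.

**Related work.** The divergence is due to Le et al. (2021). Like (1), the robustness lemma of Fatras et al. (2021) for Unbalanced Optimal Transport bounds the effect of outliers on the *value* of a divergence. We need to control how that effect varies with the model. Nietert, Cummings and Goldfeld (2023) obtain minimax guarantees for a different method, based on partial transport with a prescribed amount of discarded mass.

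Combined geometric and mass contamination has been studied by Nietert, Goldfeld and Shafiee (2024) and by Pittas and Pensia (2024). The latter estimate a mean with asymptotic error $O(\rho+\epsilon\sqrt{\log(1/\epsilon)})$ for isotropic sub-Gaussian data of unknown shape. Our location result assumes a known shape, as in SBI, and no sub-Gaussianity.

The benchmark for our lower bounds is the minimum distance argument of Donoho and Liu (1988). Since $d(P,P_{\theta^*})\le\epsilon+\rho$, condition (R2) shows that a minimizer of $d(P,P_\theta)$ has bias at most $2K(\epsilon+\rho)$ whenever this number is below $1$. Our lower bounds therefore measure a loss specific to $\ell_\lambda$.

The main proof uses the duality theory of Liero, Mielke and Savaré (2018). The idea of composing a potential with truncations and fractional powers is borrowed from the study of elliptic equations with measure data (Boccardo and Gallouët, 1989).

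## 2 Stability of $\ell_\lambda$ and upper bounds on the bias

We first record what (1) gives. Pinsker's inequality implies
$$d_\lambda(P,\nu)\le\sqrt{\mathrm{KL}(Q,P)/2}+\sqrt\lambda\,W_2(Q,\nu)$$
for every $Q$, so $d_\lambda(P,\nu)^2\le\frac32\lambda\ell_\lambda(P,\nu)$. Under (R2), the triangle inequality then yields
$$\min(|\theta_{\lambda,\eta}-\theta^*|,1)^2\le\frac{6K^2(2\epsilon+\lambda\rho^2+\lambda\eta)}{\min(1,\lambda)}.\tag{2}$$

A model distribution can lower its loss by order $\epsilon/\lambda$ by sending mass to the outliers. Bound (2) allows a wrong parameter to collect this entire discount while $\theta^*$ collects none. Our main inequality shows that distributions close in $W_p$ cannot be treated so differently.

**Theorem 2.1 (Stability under G+H contamination).** Let $\mu,\nu\in\mathcal P_2(\mathbb R^m)$, $P\in\mathcal C(\mu;\epsilon,\rho)$, $\lambda>0$ and $2\le p<\infty$. Then
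$$\lambda\big[\ell_\lambda(P,\nu)-\ell_\lambda(P,\mu)\big]\ \ge\ \frac{d_\lambda(\mu,\nu)^2}{18}-4\lambda\rho^2-60\sqrt{\lambda}\;\omega_p(\epsilon)\,W_p(\mu,\nu).$$

The proof starts from a dual potential for $\ell_\lambda(P,\mu)$. A truncation makes it nonnegative with integral $O(\epsilon)$. A second transformation lets it serve for $\nu$ at small cost. Its maximum with a Lipschitz test function then produces the positive term.

**Corollary 2.2 (Regular models).** Let the model be $p$-regular at $\theta^*$, with $2\le p\le\infty$, and let $P\in\mathcal C(P_{\theta^*};\epsilon,\rho)$. If the right side of (2) is less than $1$, then
$$|\theta_{\lambda,\eta}-\theta^*|\le CK(1+\sqrt\lambda)(\rho+\sqrt\eta)+CK^2L\Big(\sqrt\lambda+\frac1{\sqrt\lambda}\Big)\omega_p(\epsilon).$$

**Corollary 2.3 (Location families).** Let $P_\theta$ be the law of $\theta+Z$, where $\mathbb E|Z|^2<\infty$ and $\Pr(|e\cdot Z|\le2)\ge1/4$ for every unit vector $e$. This model is $\infty$-regular with $L=1$ and $K=20$. Hence, for $\lambda=1$, for $\epsilon,\rho$ below an absolute constant, and for every $P\in\mathcal C(P_{\theta^*};\epsilon,\rho)$,
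$$|\theta_\lambda-\theta^*|\le C\big(\rho+\epsilon\sqrt{\log(1/\epsilon)}\big).$$

The condition on $Z$ only fixes the unit of length. It holds for every centered $Z$ with covariance at most $I$, including discrete and heavy-tailed ones. The choice $\lambda=1$ requires no knowledge of $\epsilon$ or $\rho$.

Corollary 2.2 also covers simulators with Gaussian input whose sensitivity $M(z)$ grows at most like $|z|^r$. There $L=O(p^{r/2})$, and we may take $p=\log(1/\epsilon)$. For a fixed such model satisfying (R2), and fixed $\lambda$, the bias is $O(\rho+\epsilon\log^{(r+1)/2}(1/\epsilon))$.

## 3 Models that attain the bounds

Let $\mathcal B_p(\epsilon,\rho,\lambda)$ be the supremum of $|\theta_\lambda-\theta^*|$ over all dimensions, all models that are $p$-regular at $\theta^*$ with $L=2$ and $K=20$, all $P\in\mathcal C(P_{\theta^*};\epsilon,\rho)$, and all minimizers.

**Theorem 3.1 (Worst-case bias).** For $2\le p\le\infty$ and $\lambda>0$ there is $\epsilon_0(p,\lambda)>0$ such that, for $\epsilon,\rho\le\epsilon_0$,
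$$\mathcal B_p(\epsilon,\rho,\lambda)\asymp(1+\sqrt\lambda)\rho+\begin{cases}(1+1/\sqrt\lambda)\sqrt\epsilon,&p=2,\\[2pt](\sqrt\lambda+1/\sqrt\lambda)\,\omega_p(\epsilon),&2<p\le\infty.\end{cases}$$

Thus (2) is sharp for $2$-regular models, and for every $p>2$ the correct order is that of Corollary 2.2. Each expression is minimized, up to constants, at $\lambda=1$. This supports the starting value suggested by Jacobs et al.

The examples are one-parameter models on two parallel lines in $\mathbb R^2$, and they may depend on $\epsilon,\rho,\lambda$ and $p$. Let $Z\sim N(0,1)$ and $J\sim\mathrm{Bernoulli}(w)$ be independent, with $0<w\le1/2$. Put $\sigma_0=k_0=1$, $\sigma_1=\sigma>0$ and $k_1=k\ge1$. Take $\theta^*=0$, and for $\theta\in\mathbb R$ define
$$\begin{aligned}P_\theta&=\mathrm{Law}(\sigma_JZ+k_J\theta,\ RJ),\\ H&=\mathrm{Law}(\sigma_JZ+aJ,\ RJ),\qquad F=\mathrm{Law}(\sigma Z+a+\sigma z,\ R).\end{aligned}\tag{3}$$
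The light component responds to $\theta$ at speed $k$. The outliers sit $z$ standard deviations into its tail, where the reweighting does not reject them.

One such example can also defeat a whole range of tuning parameters.

**Proposition 3.2.** Let $2\le p<\infty$, $\epsilon\le e^{-p}/64$ and $\lambda_0>0$. There are a $p$-regular model with $L=2$, $K=20$, and a distribution $P\in\mathcal C(P_{\theta^*};\epsilon,0)$, such that $|\theta_\lambda-\theta^*|\ge\omega_p(\epsilon)/70$ for all $\lambda\ge\lambda_0$.

## 4 Normal models and the limits of $\lambda$ selection

The logarithm for $p=\infty$ is already present in the normal location model.

**Theorem 4.1 (Normal mean).** Let $P_\theta=N(\theta,I_m)$ for $\theta\in\mathbb R^m$, and let $\rho=0$. For fixed $\lambda$, as $\epsilon\to0$ and uniformly in $m$,
$$\sup_{P\in\mathcal C(P_{\theta^*};\epsilon,0)}|\theta_\lambda-\theta^*|=(1+o(1))\,\epsilon\sqrt{2\log(1/\epsilon)}.$$
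For each $\epsilon$, one mixture of two normal distributions gives the lower bound simultaneously and uniformly for all $\lambda>0$.

**Theorem 4.2 (Normal mean and covariance).** Let the model consist of all normal distributions on $\mathbb R^m$, including degenerate ones.

1. Suppose $P_{\theta^*}$ has covariance at most $I$. If $\epsilon,\rho$ are below a constant depending only on $\lambda$, then every $P\in\mathcal C(P_{\theta^*};\epsilon,\rho)$ satisfies
$$W_2(P_{\theta_\lambda},P_{\theta^*})\le C(1+\sqrt\lambda)\rho+C(\sqrt\lambda+1/\sqrt\lambda)\,\epsilon\log(1/\epsilon).$$
2. Suppose $P_{\theta^*}=N(0,I)$ and $\epsilon$ is below an absolute constant. There is $P\in\mathcal C(P_{\theta^*};\epsilon,0)$ with $W_2(P_{\theta_\lambda},P_{\theta^*})\ge\frac1{10}\epsilon\log(1/\epsilon)$ for all $\lambda>0$.

In particular, both lower bounds apply to the parameter targeted by whichever positive $\lambda$ the elbow heuristic of Jacobs et al. returns.

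## 5 Conclusions

For regular models and small contamination, the worst-case bias of the $\lambda$-RSW parameter is governed by the moments of the simulator's sensitivity to its parameter. With two moments the existing $\sqrt\epsilon$ guarantee is sharp. More moments improve it, down to a floor of $\epsilon\sqrt{\log(1/\epsilon)}$ that tuning cannot remove.

A limitation is that these are statements about bias. The upper bounds do apply to an empirical measure, but $\rho$ must then include the $W_2$ sampling error of the inliers, which depends on the dimension. We make no claim about bootstrap coverage.

## Appendix A Proofs of the results

### A.1 Helper lemmas

For bounded Borel $v:\mathbb R^m\to\mathbb R$, put $v^c(x)=\sup_y\{v(y)-|x-y|^2\}$. This function is bounded and lower semicontinuous, and $v^c\ge v$.

**Lemma A.1 (Liero et al., 2018, Section 4).** For $P,\nu\in\mathcal P_2(\mathbb R^m)$,
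$$\ell_1(P,\nu)=\sup_{v\text{ bounded Borel}}\Big\{1-\int v^c\,d\nu-\int e^{-v}\,dP\Big\}.$$

This is entropy-transport duality with one marginal fixed and a KL penalty on the other. Theorem 3.1 of Jacobs et al. is a semi-discrete form of it.

We also use the Gibbs inequality $\mathbb E_Qg\le\mathrm{KL}(Q,P)+\log\mathbb E_Pe^g$. For $P=(1-\epsilon)H+\epsilon F$, let $\pi=\epsilon\,dF/dP\in[0,1]$ be the posterior probability of being an outlier.

**Lemma A.2.** If $\mathrm{KL}(Q,P)\le2\epsilon$, then for every Borel set $A$,
$$\mathbb E_Q[\pi;A]\ge\epsilon\big(F(A)-2\sqrt{\mathbb E_F\pi}\big).$$

*Proof.* Apply the Gibbs inequality to $-t\pi1_A$ with $t>0$. Use $e^{-x}\le1-x+x^2/2$ for $x\ge0$, together with $\mathbb E_P\pi^2=\epsilon\,\mathbb E_F\pi$. This gives
$$\mathbb E_Q[\pi;A]\ge\epsilon F(A)-2\epsilon/t-t\epsilon\,\mathbb E_F\pi/2.$$
Now optimize over $t$. ∎

**First-order conditions.** The infimum defining $\ell_\lambda$ is attained, because KL has weakly compact sublevel sets and $W_2$ is weakly lower semicontinuous. In our examples $P$ is a finite normal mixture. The Gibbs inequality then bounds second moments on these sublevel sets. It follows that $\theta$ is bounded on sublevel sets of the objective, so a minimizer $\theta_\lambda$ exists.

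Given a minimizer, we take an optimal $Q$ and an optimal coupling of $X\sim P_{\theta_\lambda}$ and $Y\sim Q$. Together they minimize $\mathrm{KL}(Q,P)+\lambda\mathbb E|X-Y|^2$. If $P$ has a positive density $f$ and $\Phi$ is an invertible affine map, then
$$\mathrm{KL}(\Phi_\#Q,P)=\mathrm{KL}(Q,P)+\mathbb E\log\frac{f(Y)}{f(\Phi(Y))\,|\det\nabla\Phi|}.\tag{4}$$
For normal mixtures, $\nabla\log f$ grows at most linearly, so we may differentiate (4) under the expectation along translations and dilations. In example (3), the same formula applies on each line separately.

### A.2 Proofs for Section 2

**Proof of Theorem 2.1.** Dilating space by $\sqrt\lambda$ reduces the claim to $\lambda=1$. We may assume $0<W:=W_p(\mu,\nu)<\infty$. Write $P=(1-\epsilon)H+\epsilon F$, and set
$$\bar\epsilon=\frac{\epsilon}{1-\epsilon},\qquad\bar P=H+\bar\epsilon F,\qquad b=W\bar\epsilon^{-1/p},\qquad\mathcal E=\sqrt p\,b\,\bar\epsilon\le2\omega_p(\epsilon)W.$$
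Adding a constant to $v$ in Lemma A.1 gives
$$\ell_1(P,\nu)+\log(1-\epsilon)=\sup_vD_\nu(v),\qquad D_\nu(v):=1-\int v^c\,d\nu-\int e^{-v}\,d\bar P,$$
and likewise for $\mu$. Construct $X\sim\mu$, $Y\sim H$ and $X'\sim\nu$ on one probability space, so that $\mathbb E|X-Y|^2\le\rho^2$ and $\delta:=|X-X'|$ has $\|\delta\|_p=W$.

Suppose $S$ and $T$ are nondecreasing functions with $S(t)+T(t)=t$. Both are then $1$-Lipschitz. From $v(y)\le v^c(x)+|x-y|^2$ we obtain
$$(S\circ v)^c\le S\circ v^c,\qquad\int T(v)\,dH\le\int T(v^c)\,d\mu+\rho^2.$$
Also $e^{-S(v)}-e^{-v}\le T(v)e^{-S(v)}$. Therefore
$$\begin{aligned}1-\int S(v^c)\,d\mu-\int e^{-S(v)}d\bar P\ \ge\ &D_\mu(v)-\rho^2+\int T(v)\big(1-e^{-S(v)}\big)\,dH\\&-\bar\epsilon\int T(v)e^{-S(v)}\,dF.\end{aligned}\tag{5}$$

*Step 1: a small nonnegative potential.* Fix any bounded Borel $v_0$. For $c\ge0$, let $g(c)=\int(1-e^{-(v_0-c)_+})\,dH$. This function is continuous, nonincreasing and eventually zero. Choose the smallest $c\ge0$ with $g(c)\le\bar\epsilon$. Then $c\,(g(c)-\bar\epsilon)=0$.

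Apply (5) to $v_0$ with $S(t)=(t-c)_+$ and $T(t)=\min(t,c)$. The last two terms sum to at least $cg(c)-c\bar\epsilon=0$. Hence $v=(v_0-c)_+$ has $D_\mu(v)\ge D_\mu(v_0)-\rho^2$. If $D_\mu(v)<D_\mu(0)=-\bar\epsilon$, replace $v$ by $0$.

In either case $v\ge0$ and $\int(1-e^{-v})\,dH\le\bar\epsilon$. With $u=v^c\ge0$, this gives $-\bar\epsilon\le D_\mu(v)\le\bar\epsilon-\int u\,d\mu$. Thus
$$D_\mu(v_0)-\rho^2\le D_\mu(v)\le\bar\epsilon,\qquad\mathbb Eu(X)\le2\bar\epsilon.\tag{6}$$

*Step 2: moving the potential from $\mu$ to $\nu$.* We construct a nondecreasing $1$-Lipschitz function $S$ on $[0,\infty)$ with $S(0)=0$, and a random variable $\Lambda\ge0$. With $\tilde v=S\circ v$ and $A=S(u(X))$, they will satisfy
$$\tilde v^c(X')\le A+\Lambda,\qquad 1-\mathbb E(A+\Lambda)-\int e^{-\tilde v}d\bar P\ge D_\mu(v)-\rho^2-28\mathcal E.\tag{7}$$

If $\sqrt p\,b>1/14$, take $S=0$ and $\Lambda=0$. Then (7) holds because $-\bar\epsilon\ge D_\mu(v)-2\bar\epsilon$ and $2\bar\epsilon\le28\mathcal E$.

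Otherwise, let $q=p/(p-1)\in(1,2]$ and define
$$\tau(t)=\frac b{\sqrt p}\,t^{2/p-1}+4b\,t^{q/2-1},\qquad T(t)=\int_0^t\min(1,\tau(t'))\,dt',\qquad S(t)=t-T(t).$$
The function $\tau$ is nonincreasing, and
$$T(t)\le\tfrac12\sqrt p\,b\,t^{2/p}+8b\,t^{q/2}\le7\sqrt p\,b\max(1,t).$$
For $t\ge1$ this gives $S(t)\ge t/2$. Since $te^{-t/2}\le1$, we have $Te^{-S}\le7\sqrt p\,b$ on all of $[0,\infty)$. So (5) yields
$$1-\mathbb EA-\int e^{-\tilde v}d\bar P\ge D_\mu(v)-\rho^2-7\mathcal E.\tag{8}$$

Now fix $y$, and write $U=u(X)$ and $r=|X'-y|+\delta$. Then $v(y)\le U+r^2$. As $\tau$ is nonincreasing,
$$\tilde v(y)-A\le\big(1-\tau(U+r^2)\big)_+\,r^2.$$
If $r=0$ or $\tau(U+r^2)\ge1$, then $\tilde v(y)\le A$. Otherwise,
$$\tilde v(y)-|X'-y|^2-A\le2r\delta-\tau(U+r^2)\,r^2.\tag{9}$$
There are two cases.

- If $r^2\le U$, then $\tau(U+r^2)\ge(b/\sqrt p)(2U)^{2/p-1}$. Maximizing the resulting quadratic in $r$ bounds (9) by $(\sqrt p/b)\,\delta^2(2U)^{1-2/p}$.
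- If $r^2>U$, then $\tau(U+r^2)r^2\ge4b(2r^2)^{q/2-1}r^2\ge2br^q$. Young's inequality gives $2r\delta\le2br^q+b(\delta/b)^p$, so (9) is at most $b(\delta/b)^p$.

The first part of (7) therefore holds with
$$\Lambda=\frac{\sqrt p}b\,\delta^2(2U)^{1-2/p}+b(\delta/b)^p.$$
By Hölder's inequality and (6),
$$\mathbb E\Lambda\le\frac{\sqrt p}b\,W^2(4\bar\epsilon)^{1-2/p}+b\bar\epsilon\le5\mathcal E.$$
Together with (8), this proves (7).

*Step 3: inserting a test function.* Let $h$ be $1$-Lipschitz with values in $[0,1]$, and suppose $\gamma:=\int h\,d(\mu-\nu)>0$. Put
$$s=\gamma/9,\qquad\psi=s(1+h)\in[s,2s],\qquad v_*=\max(\tilde v,\psi).$$
Since $\psi$ is $s$-Lipschitz, $\psi^c\le\psi+s^2/4$. Hence
$$v_*^c(X')=\max\big(\tilde v^c(X'),\psi^c(X')\big)\le A+\Lambda+(\psi(X')-A)_++s^2/4.\tag{10}$$

The function $e^{-\tilde v}-e^{-v_*}$ is nonnegative, and it is at least $e^{-2s}(\psi-\tilde v)_+\ge(\psi-\tilde v)_+-4s^2$. We also have $\bar P\ge H$ and $\tilde v(Y)\le A+|X-Y|^2$. Thus
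$$\int(e^{-\tilde v}-e^{-v_*})\,d\bar P\ge\mathbb E(\psi(X)-A)_+-s\rho-\rho^2-4s^2.\tag{11}$$

The quantities $(\psi(X)-A)_+-(\psi(X')-A)_+$ and $\psi(X)-\psi(X')$ agree when $A\le s$, and they always differ by at most $s\delta$. Since $\mathbb EA\le2\bar\epsilon$, the inequalities of Hölder and Markov give
$$s\,\mathbb E[\delta;A>s]\le sW(2\bar\epsilon/s)^{1-1/p}\le2\mathcal E.$$
Combining this with (7), (10) and (11),
$$D_\nu(v_*)\ge D_\mu(v)+s\gamma-\tfrac{17}4s^2-s\rho-2\rho^2-30\mathcal E.$$
Now use $s\rho\le s^2/4+\rho^2$, the value of $s$, and (6):
$$D_\nu(v_*)\ge D_\mu(v_0)+\gamma^2/18-4\rho^2-30\mathcal E.$$
Taking suprema over $v_0$ and $h$ completes the proof. ∎

**Proof of Corollary 2.2.** By (2), $x:=|\theta_{\lambda,\eta}-\theta^*|<1$. For finite $p$, Theorem 2.1 with (R1) and (R2) gives
$$\frac{\min(1,\lambda)}{18K^2}\,x^2\le\lambda(4\rho^2+\eta)+60\sqrt\lambda\,\omega_p(\epsilon)Lx.$$
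Solving for $x$ proves the claim.

For $p=\infty$, the smallness assumption forces $\epsilon<1/12$, so $p'=\log(1/\epsilon)\ge2$. The model is $p'$-regular with the same constants, and $\omega_{p'}(\epsilon)=e\,\omega_\infty(\epsilon)$. ∎

**Proof of Corollary 2.3.** Translation gives (R1). For (R2), let $e$ be the direction of $\theta-\theta^*$. Let $\chi:\mathbb R\to[0,1]$ increase linearly from $0$ to $1$ on $[-2,3]$ and be constant on either side. Take $h(x)=\chi(e\cdot(x-\theta^*))$.

Then $h(\theta+Z)-h(\theta^*+Z)$ is nonnegative, and it is at least $\min(|\theta-\theta^*|,1)/5$ when $|e\cdot Z|\le2$. This proves (R2) with $K=20$, and Corollary 2.2 applies. ∎

### A.3 Proofs for Section 3

In (3), $W_2^2(H,P_0)\le wa^2$. Condition (R1) holds with $L=2$ if $wk^p\le1$, or if $p=\infty$ and $k=1$. All points move in the same direction by at least $|\theta|$, and $\Pr(J=0,|Z|\le2)\ge1/4$. The test function of the preceding proof therefore gives (R2) with $K=20$.

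**Lemma A.3.** In (3), let $P=(1-\epsilon)H+\epsilon F$. Let $Q$ be optimal at a minimizer $\theta_\lambda$, and put $\alpha=\mathbb E_Q\pi$ and $\kappa=(1+2\lambda)/(1+2\lambda\sigma^2)$. As $R\to\infty$ with the other parameters fixed,
$$\theta_\lambda=\frac{\kappa k\,(wa+\sigma z\alpha)}{1-w+\kappa wk^2}+o(1),\tag{12}$$
uniformly over minimizers. If $a=0$, this is also uniform over $\lambda\ge\lambda_0$, for any $\lambda_0>0$.

*Proof.* Write the optimal coupling as $X=(X_1,RJ)$ and $Y=(Y_1,RI)$, with $I\in\{0,1\}$. Let $V=\mathbb E|X-Y|^2$. By (1),
$$\mathrm{KL}(Q,P)+\lambda V\le2\epsilon+\lambda wa^2.$$
So $\mathrm{KL}(Q,P)$ and $(1+\lambda)V$ are bounded, with the stated uniformity. The first marginal of $P$ does not depend on $R$, so the Gibbs inequality bounds $\|Y_1\|_2$, and hence $\|X_1\|_2$. Moreover, $\Pr(I\ne J)\le V/R^2$.

Put $g_i=\mathbb E[X_1-Y_1;I=i]$. Translate the part of $Q$ on line $i$ along that line. By (4), the first-order condition is
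$$\mathbb E[Y_1-ia;I=i]-i\sigma z\alpha=2\lambda\sigma_i^2g_i.$$
Equivalently, $(1+2\lambda\sigma_i^2)g_i=\mathbb E[X_1-ia;I=i]-i\sigma z\alpha$. Replacing $I$ by $J$ in the last expectation changes it by $O(1/R)$. Hence
$$(1+2\lambda)g_0=(1-w)\theta_\lambda+o(1),\qquad(1+2\lambda\sigma^2)g_1=w(k\theta_\lambda-a)-\sigma z\alpha+o(1).$$

Varying $\theta$ gives $\mathbb E[k_J(X_1-Y_1)]=0$. Therefore
$$|g_0+kg_1|=\big|\mathbb E[(k_I-k_J)(X_1-Y_1)]\big|\le k\sqrt{\Pr(I\ne J)\,V}\le kV/R.$$
Thus $(1+2\lambda)(g_0+kg_1)=o(1)$. Since $\kappa$ lies between $1$ and $\sigma^{-2}$, substitution gives (12). ∎

We use the following choices to produce bias from the outliers. Take $a=0$ and $w=32\epsilon e^{z^2}$, with

- $z=\sqrt p$ and $k=w^{-1/p}\ge\epsilon^{-1/p}/16$ if $p<\infty$;
- $z^2=\frac12\log(1/\epsilon)$ and $k=1$ if $p=\infty$.

For small $\epsilon$ we have $w\le1/2$ and $wk^2\le1$. When $p<\infty$, the condition $\epsilon\le e^{-p}/64$ suffices.

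The likelihood ratio of $N(z,1)$ to $N(0,1)$ has mean $e^{z^2}$ under $N(z,1)$. Hence $\mathbb E_F\pi\le2\epsilon e^{z^2}/w=1/16$. By (1), $\mathrm{KL}(Q,P)\le2\epsilon$, so Lemma A.2 gives $\alpha\ge\epsilon/2$. Whenever $\kappa wk^2\le1$, equation (12) now yields
$$\theta_\lambda\ge\frac{\kappa\sigma kz\epsilon}4-o(1)\ge\frac{\kappa\sigma\,\omega_p(\epsilon)}{64}-o(1).\tag{13}$$

**Proof of Proposition 3.2.** Take $\sigma=1$, so that $\kappa=1$ for all $\lambda$, and choose $R$ large in (13). ∎

**Proof of Theorem 3.1.** The upper bounds are (2) for $p=2$ and Corollary 2.2 for $p>2$. For the lower bounds it suffices to attain each term separately. Take $\sigma=\lambda^{-1/2}$, so that $\kappa=(1+2\lambda)/3$ and $\kappa\sigma\asymp\sqrt\lambda+1/\sqrt\lambda$.

*The term in $\epsilon$.* If $p>2$, then $wk^2\to0$ as $\epsilon\to0$. So (13) applies for small $\epsilon$ and gives the claim. If $p=2$ and $\lambda\le1$, then $\kappa\le1$, and (13) gives order $\sqrt{\epsilon/\lambda}$. If $p=2$ and $\lambda>1$, use Proposition 3.2.

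*The term in $\rho$.* For $\rho>0$, take instead $z=0$, $k=1$, $w=1/(2+2\lambda)$ and $a=\rho/\sqrt w$. The denominator in (12) is at most $2$, so
$$\theta_\lambda\ge\tfrac12\kappa\sqrt w\,\rho-o(1)\ge\tfrac19\sqrt{1+\lambda}\,\rho-o(1).$$
Choosing $R$ large finishes the proof. ∎

### A.4 Proofs for Section 4

**Proof of Theorem 4.1.** Take $\theta^*=0$ and write $\theta=\theta_\lambda$. Varying $\theta$ gives $\theta=\mathbb EX=\mathbb EY$.

*Lower bound.* Put $t=\sqrt{2\log(1/\epsilon)}$ and $z=t-\sqrt t$, and let
$$P=(1-\epsilon)N(0,I)+\epsilon N(ze_1,I).\tag{14}$$
Its density satisfies $-\nabla\log f(y)=y-z\pi(y)e_1$. Translating $X$ and $Y$ together leaves the transport cost unchanged. So (4) gives the exact identity
$$\theta=\mathbb EY=z\,(\mathbb E_Q\pi)\,e_1.$$
Since $\log\epsilon+z^2/2\le-z\sqrt t$, for $Z\sim N(0,1)$ we have
$$\mathbb E_F\pi\le\mathbb E\min\big(1,2\epsilon e^{z^2/2+zZ}\big)\le\mathbb E\min\big(1,2e^{z(Z-\sqrt t)}\big)\longrightarrow0.$$
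By (1) and Lemma A.2, $\mathbb E_Q\pi\ge(1-o(1))\epsilon$, uniformly in $\lambda$ and $m$. This proves the lower bound.

*Upper bound.* Let $F$ be arbitrary. Attach a label $B\in\{0,1\}$ with $\Pr(B=1\mid X,Y)=\pi(Y)$. Let $\alpha=\Pr(B=1)$, and let $Q_i$ be the law of $Y$ given $B=i$. Writing $\mathrm{kl}$ for binary relative entropy, the chain rule gives
$$\mathrm{KL}(Q,P)=\mathrm{kl}(\alpha,\epsilon)+(1-\alpha)\,\mathrm{KL}(Q_0,N(0,I))+\alpha\,\mathrm{KL}(Q_1,F).\tag{15}$$
For any other labeled law, the right side bounds the left from above. So our labeled law also minimizes the objective in which KL is replaced by the right side of (15).

Translating $Q_0$ gives
$$\mathbb E[Y;B=0]=2\lambda\,\mathbb E[X-Y;B=0]=2\lambda\,\mathbb E[Y-X;B=1].$$
Consequently,
$$(1-\alpha)\theta=\mathbb E[X-\theta;B=1]+(1+2\lambda)\,\mathbb E[Y-X;B=1].$$
The law of $X-\theta$ given $B=1$ has density at most $1/\alpha$ with respect to $N(0,I)$. By the Gibbs inequality, its mean has norm at most $\sqrt{2\log(1/\alpha)}$. By (1), $\mathbb E|X-Y|^2\le2\epsilon/\lambda$. Therefore
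$$(1-\alpha)|\theta|\le\alpha\sqrt{2\log(1/\alpha)}+(1+2\lambda)\sqrt{2\alpha\epsilon/\lambda}.\tag{16}$$
Also $\alpha\log(\alpha/\epsilon)-\alpha+\epsilon\le\mathrm{kl}(\alpha,\epsilon)\le2\epsilon$, which forces $\alpha\le4\epsilon$. So (16) gives $|\theta|^2=o(\epsilon)$.

To sharpen the bound on $\alpha$, suppose $\alpha>\epsilon$. Mix the labeled law with a fraction $s$ of $N(\theta,I)$ carrying label $0$. By convexity, the transport cost does not increase, and the sum of the last two terms of (15) increases by at most $s|\theta|^2/2$. The first term becomes $\mathrm{kl}((1-s)\alpha,\epsilon)$. Optimality at $s=0$ gives
$$\frac{|\theta|^2}2\ge\alpha\log\frac{\alpha(1-\epsilon)}{\epsilon(1-\alpha)}\ge\alpha-\epsilon.$$
Hence $\alpha\le(1+o(1))\epsilon$ in all cases, and (16) completes the proof. ∎

**Proof of Theorem 4.2.** We use three standard Gaussian inequalities.

- A polynomial $g$ of degree $j$ in a normal vector satisfies $\|g\|_p\le(p-1)^{j/2}\|g\|_2$ for $p\ge2$.
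- A normal vector $X$ with covariance at most $I$ satisfies $\mathrm{Var}\,g(X)\le\mathbb E|\nabla g(X)|^2$.
- Every $P$ satisfies $W_2^2(P,N(0,I))\le2\,\mathrm{KL}(P,N(0,I))$ (Talagrand, 1996).

*Part 1.* Give $\Theta$ the metric $W_2$. We show that for every finite $p\ge2$ the model is $p$-regular, with $L=\sqrt p$ and an absolute constant $K$. Corollary 2.2 with $p=\log(1/\epsilon)$ then gives the claim.

By continuity it suffices to consider nondegenerate $P_{\theta^*}$ and $P_\theta$, at distance $W>0$. Their optimal coupling has the form $X'=\mathbb EX'+\Gamma(X-\mathbb EX)$, where $X\sim P_{\theta^*}$ and $\Gamma$ is positive definite. The vector $\Delta=X'-X$ is normal. The first inequality above, applied to each coordinate, and Minkowski's inequality give $\||\Delta|\|_p\le\sqrt p\,W$. This is (R1).

For (R2), note that $\Delta=\nabla g((X+X')/2)$ for a quadratic $g$ with Hessian $2(\Gamma-I)(\Gamma+I)^{-1}$. This Hessian has operator norm at most $2$. Hence
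$$g(X')-g(X)=|\Delta|^2,\qquad|\nabla g(X)|\le2|\Delta|,\qquad|\nabla g(X')|\le2|\Delta|.$$
Normalize $g$ so that $\mathbb Eg(X)=0$. Then $\|g(X)\|_4\le3\|g(X)\|_2\le6W$.

Let $M\ge1$ and $V=W\max(1,W)$. The function $g$ is $MW$-Lipschitz on the convex set $\{|\nabla g|\le MW\}$. Extend it to $\mathbb R^m$ with the same Lipschitz constant, clip it to $[-MV,MV]$, and call the result $\tilde g$. Then $\tilde g(X')-\tilde g(X)=|\Delta|^2$ outside the event
$$\{2|\Delta|>MW\}\cup\{|g(X)|+|\Delta|^2>MV\}.$$
By Markov's inequality for fourth moments, this event has probability at most $C/M^4$. On it, the difference is at least $-MW|\Delta|$. The Cauchy-Schwarz inequality gives
$$\mathbb E[\tilde g(X')-\tilde g(X)]\ge W^2(1-C/M)\ge W^2/2$$
for a large absolute constant $M$. The function $(\tilde g+MV)/(2MV)$ is $1$-Lipschitz with values in $[0,1]$. Thus $d(P_\theta,P_{\theta^*})\ge\min(W,1)/(4M)$, which is (R2).

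*Part 2.* Use (14) with $z^2=\frac12\log(1/\epsilon)$. Let $(X,Y)$ be the optimal coupling at a minimizer, and put $V_1=\mathbb E(X_1-Y_1)^2$. The model is closed under dilations of the first coordinate. Dilating $X_1$ alone, and then $X_1$ and $Y_1$ together, gives
$$\mathbb E[X_1(X_1-Y_1)]=0,\qquad\mathbb E[Y_1(Y_1-z\pi(Y))]-1+2\lambda V_1=0.$$
The first identity says that $\mathbb EX_1^2=\mathbb EY_1^2-V_1$. Therefore
$$\mathbb EX_1^2=1+z\,\mathbb E[Y_1\pi(Y)]-(1+2\lambda)V_1.\tag{17}$$

By (1), $\lambda V_1\le2\epsilon$. Bounding KL by the $\chi^2$ divergence in Talagrand's inequality also gives
$$V_1\le\ell_\lambda(P,N(0,I))\le W_2^2(P,N(0,I))\le2\epsilon^2e^{z^2}\le2\epsilon.$$
So $(1+2\lambda)V_1\le6\epsilon$ for every $\lambda$.

Next, $\mathbb E_F\pi\le2\epsilon e^{z^2}\to0$ and $F(y_1\ge z/2)\to1$. Lemma A.2 gives $\mathbb E[\pi(Y);Y_1\ge z/2]\ge(1-o(1))\epsilon$. For $y_1<0$ and $z\ge1$, we have $|y_1|\pi(y)\le2\epsilon|y_1|e^{zy_1}\le\epsilon$. Hence
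$$\mathbb E[Y_1\pi(Y)]\ge(1-o(1))\,\epsilon z/2-\epsilon.$$
By (17), $\mathbb EX_1^2\ge1+(\frac14-o(1))\,\epsilon\log(1/\epsilon)$. It follows that
$$W_2(P_{\theta_\lambda},N(0,I))\ge\|X_1\|_2-1\ge\big(\tfrac18-o(1)\big)\,\epsilon\log(1/\epsilon),$$
uniformly in $\lambda$ and $m$. ∎
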